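\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{\mathsf T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\numberwithin{equation}{section}

\title{Free-Energy Variance and Susceptibility in the\\
Sherrington--Kirkpatrick Model with a Variance Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
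\maketitle

\begin{abstract}
We consider $N$ Ising spins in zero field with independent centered Gaussian
couplings of variances $S_{ij}$. For the Sherrington--Kirkpatrick (SK) model,
$S_{ij}=\beta^2/N$, Tierz bounded the variance of $\log Z$ in terms of the
spin-glass susceptibility $\chi$. We prove a sharper inequality which, with a
weighted susceptibility, holds for every $S$. Let
$\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$. Assuming only
$S_{ij}\le K/N$, we show that each $L^p$ norm of the overlap, $p<\infty$, is
$O((\lambda_1-1)_++N^{-1/3})$. If also $\lambda_1\le1+O(N^{-1/3})$, we
determine the order of $\chi$ and prove
\[
 2\Var\log Z=\sum_{k:\,\lambda_k\ge1/2}
 \log\frac1{(1-\lambda_k)_++N^{-1/3}}+O(1).
\]
No species structure, positive semidefiniteness or spectral gap is required.
When moreover $\lambda_1=1$ and $\lambda_2$ is bounded away from $1$, the
limiting overlap law is an explicit dilation of the critical SK law, and the
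variance differs from the SK variance by an explicit term up to $o(1)$.
\end{abstract}

\section{Introduction}

The Sherrington--Kirkpatrick (SK) model~\cite{SK} couples $N$ Ising spins by
independent Gaussian interactions with a common variance. In zero field its
log-partition function has fluctuations of order one for
$\beta<1$~\cite{ALR}, and variance $\frac16\log N+O(1)$ at
$\beta=1$~\cite{DH}. We study the corresponding questions when the variance of
an interaction depends on the pair of spins.

Let $N\ge2$. A \emph{profile} is a nonzero symmetric $N\times N$ matrix $S$
with nonnegative entries. Given independent $J_{ij}\sim N(0,S_{ij})$, $i<j$,
put
\[
 Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Bigl(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Bigr),
 \qquad F=\log Z .
\]
The temperature is absorbed into $S$, there is no diagonal disorder, and $F$ is
not divided by $N$. We write $\langle\cdot\rangle$ for the Gibbs average over
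independent replicas $\sigma^1,\sigma^2,\dots$, and $\nu=\E\langle\cdot\rangle$.
The overlaps and the susceptibility are
\[
 R_{ab}=\frac1N\sum_i\sigma_i^a\sigma_i^b,\qquad \chi=N\nu(R_{12}^2).
\]
The eigenvalues of $S$ are $\lambda=\lambda_1\ge\dots\ge\lambda_N$. For
$K\ge1$, the profile is \emph{$K$-bounded} if all $S_{ij}\le K/N$. In that case
$\lambda\le K$ and $\Tr S^2\le K^2$. The SK model has $S_{ij}=\beta^2/N$ for all
$i,j$, and $\lambda=\beta^2$. For vectors we use the normalized norms
$|x|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$ and $|x|_\infty=\max_i|x_i|$, and the
inner product $(x,y)=N^{-1}\sum_ix_iy_i$.

For the critical SK model, Chen and Lam~\cite{CL} proved
$\Var F=O(\log^2N)$, and Schertzer~\cite{Sch} proved $\Var F=O(\log N)$. Dey and
Kang~\cite{DK} found the asymptotics at distance $N^{-1/3}$ on the
high-temperature side. Du and Huang~\cite{DH} obtained the critical variance, a
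central limit theorem, and $\chi\asymp N^{1/3}$. Y.~Chen~\cite{YC} gave another
proof of the variance formula. Du and Huang~\cite{DHo} also identified the
limit of the Gibbs law of $N^{1/3}R_{12}$ and showed that
\begin{equation}\label{eq:Cchi}
 N^{-1/3}\chi\longrightarrow C_\chi\in(0,\infty)\qquad(\text{SK},\ \beta=1).
\end{equation}

Our starting point is the theorem of Tierz~\cite{T}: in the SK model, for all
$N$ and $\beta$,
\begin{equation}\label{eq:tierz}
 2\Var F\le\log\chi+(\beta^2-1)(\chi-1).
\end{equation}
This bound is one-sided, and its sharp consequences need an outside estimate of
$\chi$. The estimate in~\cite{DH} comes from a comparison with the spherical
model and uses the rotational invariance of the disorder, which a general
profile lacks. The multi-species extension is left open in~\cite{T}. We sharpen
\eqref{eq:tierz} and extend it to all profiles. For $K$-bounded profiles we
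prove the missing susceptibility estimate and a matching lower bound on the
variance, through the whole critical window.

\subsection{Main results}

Define
\[
 \kappa=\frac{\Tr S^2}{\lambda^2},\qquad
 \chi_S=1+\frac1{\kappa\lambda}\sum_{i\ne j}S_{ij}\,
 \E\langle\sigma_i\sigma_j\rangle^2 .
\]
In the SK model $\kappa=1$ and $\chi_S=\chi$.

\begin{theorem}[Finite-size bound for every profile]\label{thm:finite}
For every profile and every $y\in(1,\chi_S)$,
\begin{equation}\label{eq:finite}
 \frac2\kappa\Var F\le\log y-\lambda+(\lambda\chi_S-y+1)\,
 \frac{\log\bigl(\lambda y/(y-1)\bigr)}{\log\bigl(\lambda\chi_S/(y-1)\bigr)} .
\end{equation}
Moreover, $\frac2\kappa\Var F\le\log\chi_S+(\lambda-1)(\chi_S-1)$.
\end{theorem}

\begin{remark}[The SK case]
Inequality \eqref{eq:tierz} corresponds to $y\uparrow\chi$. At $\beta=1$, the
choice $y=\chi/e$ gives
\[
 2\Var F\le\log\chi-(3-e)+O(1/\chi).
\]
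So the gap in \eqref{eq:tierz} is asymptotically at least $3-e$. At fixed
$\beta>1$, the choice $y=2$ replaces the term of order $\chi$ by one of order
$\chi/\log\chi$. This recovers Chatterjee's bound $O(N/\log N)$~\cite{Cha}.
\end{remark}

For the remaining results put
\begin{equation}\label{eq:eta}
 \eta=(\lambda-1)_++N^{-1/3},\qquad \xi=N\eta^3\ge1,\qquad
 \cL=\sum_{k:\,\lambda_k\ge1/2}\log\frac1{(1-\lambda_k)_++N^{-1/3}} .
\end{equation}

\begin{theorem}[Overlap moments at every temperature]\label{thm:overlap}
For every $K\ge1$ and $p\in[1,\infty)$ there is $C$ such that every $K$-bounded
profile satisfies $\nu(|R_{12}|^p)^{1/p}\le C\eta$.
\end{theorem}

\begin{theorem}[Two-sided variance bound]\label{thm:var}
For every $K\ge1$ there is $C$ such that every $K$-bounded profile satisfies
\[
 -C\sqrt\xi\le2\Var F-\cL\le\frac{C\xi}{\log(1+\xi)} .
\]
\end{theorem}

\begin{corollary}[Up to and through the critical window]\label{cor:window}
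Let $S$ be $K$-bounded with $\lambda\le1+BN^{-1/3}$. The following hold, with
constants depending only on $K$ and $B$.
\begin{enumerate}
\item[(a)] $2\Var F=\cL+O(1)$ and $\E F=\log\E Z-\frac14\cL+O(1)$.
\item[(b)] $\chi\asymp\bigl((1-\lambda)_++N^{-1/3}\bigr)^{-1}$.
\item[(c)] If $\lambda_2\le1-\gamma$ with $\gamma>0$, then
$2\Var F=\log\chi+O(1)$, where the constant also depends on $\gamma$.
\item[(d)] Along any sequence of such profiles with $K,B$ fixed and
$\cL\to\infty$, the variable $(F-\E F)/\sqrt{\Var F}$ converges in law to
$N(0,1)$.
\end{enumerate}
\end{corollary}

At the critical point a spectral gap allows us to identify the constants. The
label SK below refers to the SK model with the same $N$ and $\beta=1$.

\begin{theorem}[Critical constants]\label{thm:univ}
Fix $K\ge1$ and $\gamma\in(0,1]$. Let $S$ be $K$-bounded with $\lambda=1$ and
$\lambda_2\le1-\gamma$. Let $v\ge0$ satisfy $Sv=v$ and $|v|_2=1$, and put
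$\alpha=|v|_1/|v|_3$. As $N\to\infty$, uniformly over such profiles:
\begin{enumerate}
\item[(a)] Every fixed monomial $f$ of degree $d$ in the variables
$N^{1/3}R_{ab}$, $a<b$, satisfies $\nu(f)=\alpha^d\nu^{\rm SK}(f)+O(N^{-1/6})$.
In particular $\chi=(\alpha^2C_\chi+o(1))N^{1/3}$.
\item[(b)] $\displaystyle\Var F=\Var F^{\rm SK}-\log|v|_3
 -\frac12\sum_{k\ge2}\bigl(\log(1-\lambda_k)+\lambda_k\bigr)+o(1)$.
\end{enumerate}
Along any sequence of such profiles, the random Gibbs law of
$N^{1/3}R_{12}/\alpha$ converges in distribution, for the weak topology, to the
SK limit of~\cite[Theorem~1.1]{DHo}.
\end{theorem}

\begin{remark}[Examples]
The gap assumption holds for every critical multi-species model with a fixed
irreducible interaction matrix and positive limiting species proportions. For
the balanced bipartite model, $v=\one$ and $\lambda_N=-1$, so
$\Var F=\Var F^{\rm SK}+\frac12(1-\log2)+o(1)$.

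Without a gap the coefficient $\frac16$ changes. Take $w\in\{\pm1\}^N$ with zero
sum, $a>0$, and $S_{ij}=(1+(1-N^{-a})w_iw_j)/N$. Corollary~\ref{cor:window} gives
$\chi\asymp N^{1/3}$ and
$\Var F=\bigl(\frac16+\frac12\min\{a,\frac13\}\bigr)\log N+O(1)$.
\end{remark}

\subsection{Conceptual summary}

The main step is Theorem~\ref{thm:overlap}, whose proof uses no random matrix
theory. We regard a weighted overlap $Q$ as a positive semidefinite kernel on
the Gibbs space. Suppose that $Q$ is much larger than $\eta$. A first cavity
identity shows that the operator norm of this kernel is small compared with the
size of $Q$. A second shows that $Q_{12}$ and $Q_{13}$ are then seldom large
together. The temperature derivative of a moment of $Q_{12}$ contains the factor
$Q_{12}^2-4Q_{13}^2+3Q_{34}^2$, whose negative term is now negligible. The moment
would therefore blow up within a temperature change of order $\eta$, which is
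impossible at finite $N$.

\subsection{Proof structure}

\begin{enumerate}
\item Section~\ref{sec:ou} states the tools and proves Theorem~\ref{thm:finite}.
\item Section~\ref{sec:overlap} proves Theorem~\ref{thm:overlap}.
\item Section~\ref{sec:var} deduces Theorem~\ref{thm:var} and
Corollary~\ref{cor:window}.
\item Section~\ref{sec:univ} proves Theorem~\ref{thm:univ}.
\item Appendices~\ref{app:cavity} and~\ref{app:loc} prove the three estimates
stated in Section~\ref{sec:ou}. They do not use the later sections.
\end{enumerate}

\subsection*{Relation to the established asymptotics}

For multi-species models, Dey and Wu~\cite{DW} treated the high-temperature
phase. Collins-Woodfin and Le~\cite{CWL} proved $\Var F=O(\log^2N)$ at
criticality for positive semidefinite interaction matrices, and asked about the
indefinite case. Du, Gong, Huang and Li~\cite{DGHL} proved a critical central
limit theorem for perceptron models, including the bipartite SK model. So
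Corollary~\ref{cor:window}(d) is known in that case and for SK.

For the SK model, Cheng, Liu, Shao and Xu~\cite{CLSX} extended the spherical
comparison and the limit laws to the low-temperature side, with
$\beta-1=o(N^{-1/4})$. Pei~\cite{Pei} transferred the critical overlap law to
non-Gaussian couplings. The bound of Theorem~\ref{thm:overlap} is due to~\cite{DH}
at $\beta=1$, and to~\cite{T} for $|\beta^2-1|\le cN^{-4/9}$. At fixed $\beta>1$
our variance bounds are much weaker than the SK results of~\cite{AL,OAI}.

Several ingredients are borrowed. The incident-edge identity and its Schur
complement comparison are from~\cite{T}. The variance identity and the use of
log-convexity in the disorder correlation are from~\cite{Cha}. The cavity
interpolation is Talagrand's~\cite{Tal}, and its use to pass from overlap moments
to the variance follows~\cite{DK,DH}. The factor
$Q_{12}^2-4Q_{13}^2+3Q_{34}^2$ is that of Aizenman and Contucci~\cite{AC}. We
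also use W.-K.~Chen's Gaussian convexity theorem~\cite{WKC}. Gaussian convexity
was applied to the critical SK model in~\cite{Sch,YC}.

\section{The Ornstein--Uhlenbeck identity and the finite-size bound}\label{sec:ou}

Let $J^1,J^2$ be jointly Gaussian copies of the disorder in which corresponding
couplings have correlation $r\in[0,1]$. Each replica is assigned to one of the
two systems. Given the disorder, replicas are independent samples from their
Gibbs measures. We keep the symbol $\nu$ for the total expectation and put
$\|f\|_p=\nu(|f|^p)^{1/p}$. Let $\rho_{ab}=1$ if $a,b$ belong to the same system,
and $\rho_{ab}=r$ otherwise. For $a\ne b$ and $x\in\R^N$, define
\[
 \eps_i^{ab}=\sigma_i^a\sigma_i^b,\qquad Q_x^{ab}=(x,\eps^{ab}),\qquad
 U_j^{ab}=(S\eps^{ab})_j .
\]
Omitted replica labels mean $12$. If $S$ is $K$-bounded, then $U_j=Q_x$ for a
vector with $0\le x\le K$.

For even $k\ge0$ let $m_k=\nu(R_{12}^k)$, with both replicas in one system. For
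odd $k$ put $m_k=(m_{k-1}m_{k+1})^{1/2}$. Since
$m_k/N\le m_2m_k\le m_{k+2}\le m_k$ for even $k$, we have
\begin{equation}\label{eq:mk}
 N^{-1/2}m_k\le m_{k+1}\le m_k\qquad(k\ge0).
\end{equation}
Write $G_{ij}^s=\langle\sigma_i\sigma_j\rangle_{J^s}$ and
\[
 \Xi(r)=\sum_{i\ne j}S_{ij}\,\E[G^1_{ij}G^2_{ij}].
\]
As $\partial F/\partial J_{ij}=G_{ij}$, the Gaussian covariance formula gives
\begin{equation}\label{eq:ou}
 2\Var F=\int_0^1\Xi(r)\,\dd r .
\end{equation}

\begin{lemma}[Positivity]\label{lem:pos}
The function $\Xi$ is a power series with nonnegative coefficients. For even
$p\ge2$,
\[
 \|Q_x^{ab}\|_p\le|x|_\infty\|R_{ab}\|_p\le|x|_\infty m_p^{1/p}.
\]
Consequently
$\nu\bigl(\prod_{\ell=1}^k|Q_{x_\ell}^{a_\ell b_\ell}|\bigr)
\le m_k\prod_\ell|x_\ell|_\infty$ for every $k$.
\end{lemma}

\begin{proof}
For a bounded function $g$ of the disorder, the Hermite expansion shows that
$\E[g(J^1)g(J^2)]$ is a power series in $r$ with nonnegative coefficients. Apply
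this to $g=\langle\sigma_{i_1}\cdots\sigma_{i_p}\rangle$ and expand
$(Q_x^{ab})^p$. The last claim follows from H\"older's inequality.
\end{proof}

The next estimate is the matrix form of the incident-edge bound of~\cite{T}.

\begin{proposition}[Incident-edge bound]\label{prop:edge}
For every profile, if $r\lambda<1$ and replicas $1,2$ belong to different
systems, then
\[
 \Xi(r)\le\frac{r\Tr S^2}{1-r\lambda},\qquad
 N\nu(R_{12}^2)\le2+\frac{\Tr S^2}{1-r\lambda}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $\widehat\chi(r)=1+\Xi(r)/(\kappa\lambda)$. Then $\widehat\chi(1)=\chi_S$ and
\[
 \frac2\kappa\Var F=\lambda\int_0^1\widehat\chi(r)\,\dd r-\lambda,\qquad
 \widehat\chi(r)\le\frac1{1-r\lambda}\quad(r\lambda<1).
\]
Let $r_0=(y-1)/(\lambda y)$. We have $r_0<1$, because $y<\chi_S\le1/(1-\lambda)$
when $\lambda<1$. The rational bound gives
$\lambda\int_0^{r_0}\widehat\chi\le\log y$ and $\widehat\chi(r_0)\le y$.

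By Lemma~\ref{lem:pos}, $\log\widehat\chi$ is convex in $\log r$. Hence
$\widehat\chi(r)\le\chi_Sr^a$ on $[r_0,1]$, where $r_0^a=y/\chi_S$. Therefore
\[
 \lambda\int_{r_0}^1\widehat\chi(r)\,\dd r\le\frac{\lambda\chi_S-y+1}{a+1},
 \qquad
 a+1=\frac{\log(\lambda\chi_S/(y-1))}{\log(\lambda y/(y-1))}.
\]
This proves \eqref{eq:finite}. For the last assertion use $a>0$ and let
$y\uparrow\chi_S$. If $\chi_S=1$, then $\Xi\equiv0$ and both sides vanish.
\end{proof}

We now record the tools for the other theorems. Suppose that $S$ and $r$ depend
smoothly on a parameter $t$. Let $T_{ab}$ be the $t$-derivative of the covariance
$\rho_{ab}\sum_{i<j}S_{ij}\eps_i^{ab}\eps_j^{ab}$. For a function $f$ of replicas
$1,\dots,n$, Gaussian integration by parts gives
\begin{equation}\label{eq:diff}
 \frac{\dd}{\dd t}\nu(f)=\nu(f\cD),\qquad
 \cD=\sum_{a<b}T_{ab}-\sum_{a,b}T_{ab'}
 +\frac12\sum_{a,b}T_{a'b''}+\frac12\sum_aT_{a'a''}.
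\end{equation}
Here $a,b\le n$, and $a',a''$ are new replicas from the system of $a$. The
coefficients in $\cD$ sum to zero over pairs in the same system, and also over
pairs in different systems. Thus any part of $T_{ab}$ that depends only on whether
$a,b$ share a system can be dropped.

\begin{lemma}[Cavity expansion]\label{lem:cavity}
Let $S$ be $K$-bounded. Let $f=\prod_{\ell=1}^dQ_{y_\ell}^{e_\ell}$, where
$|y_\ell|_\infty\le1$ and each $e_\ell$ is a pair of distinct replicas among
$1,\dots,n$. Put
\begin{align*}
 \partial_jf&=\frac1N\sum_{\ell:\,e_\ell=\{1,2\}}(y_\ell)_j
 \prod_{k\ne\ell}Q_{y_k}^{e_k},\\
 \Gamma_j&=\sum_{a=3}^n\rho_{1a}\rho_{2a}U_j^{1a}U_j^{2a}
 -\sum_{a=1}^n\rho_{1a}\rho_{2a}U_j^{1a'}U_j^{2a'} .
\end{align*}
Then, with a constant depending only on $K,n,d$,
\begin{equation}\label{eq:cav}
 \nu\bigl(f(\eps_j^{12}-\rho_{12}U_j^{12})\bigr)
 =\nu(\partial_jf+f\Gamma_j)+O(m_{d+3}+m_d/N).
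\end{equation}
\end{lemma}

Multiplying by $x_j/N$ and summing gives
\begin{equation}\label{eq:cavsum}
 \nu\bigl(fQ^{12}_{x-\rho_{12}Sx}\bigr)
 =\frac1N\sum_jx_j\,\nu(\partial_jf+f\Gamma_j)
 +O\bigl(|x|_\infty(m_{d+3}+m_d/N)\bigr).
\end{equation}

\begin{lemma}[Weak localization]\label{lem:loc}
Let $S$ be $K$-bounded, let $\tau\ge N^{-1/3}$, and suppose $\lambda\le1+\tau$.
Then $m_{k+1}\le C\sqrt\tau\,m_k$ for all $k\ge0$, where $C=C(K,k)$.
\end{lemma}

Finally, we quote the convexity theorem.

\begin{theorem}[{W.-K.~Chen~\cite[Theorem~1]{WKC}}]\label{thm:chen}
Let $X$ be a convex function of a standard Gaussian vector, with
$\E e^{sX}<\infty$ for all $s>0$. Then $s\mapsto s^{-1}\log\E e^{sX}$, given the
value $\E X$ at $0$, is convex on $\R$.
\end{theorem}

\section{Overlap moments at every temperature}\label{sec:overlap}

In this section all replicas belong to one system. We may assume $\eta\le1$. Fix
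a positive multiple $p$ of $4$. It is enough to prove $m_{p-2}\le C\eta^{p-2}$.
Constants depend only on $K$ and $p$, and we often use $1/N\le\eta^3$.

\subsection{A nearly invariant weight}

Without a spectral gap, the top eigenvector need not control the overlap. We use
the following vector instead. For $\theta\in(0,1]$, to be chosen below, put
\[
 t_*=\theta/\eta,\qquad x(t)=e^{t(S-I)}\one,\qquad x=x(t_*).
\]

\begin{lemma}\label{lem:vector}
For $0\le t\le t_*$ we have $x(t)>0$, $|x(t)|_2\le e$ and
$|x(t)|_\infty\le1+eK$. Moreover $|Sx-x|_\infty\le C\eta/\theta$.
\end{lemma}

\begin{proof}
Positivity is clear, and the $\ell^2$ bound follows from $t(\lambda-1)\le1$. Since
$|Sy|_\infty\le K|y|_2$ for every $y$, the formula
$x(t)=e^{-t}\one+\int_0^te^{s-t}Sx(s)\,\dd s$ gives the uniform bound.

Let $y(t)=(S-I)x(t)$. Then $|y(t)|_\infty\le C$. Also $|y(t)|_2\le e/t$, because
$|s|e^s\le e$ for $s\le1$. The formula
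\[
 y(t_*)=e^{-t_*/2}y(t_*/2)+\int_{t_*/2}^{t_*}e^{s-t_*}Sy(s)\,\dd s
\]
now gives $|y(t_*)|_\infty\le C/t_*$.
\end{proof}

Consider the profiles
\[
 S_u=S+u\eta\,xx^\tp/N,\qquad 0\le u\le1 .
\]
They are $C$-bounded and have top eigenvalue at most $1+C\eta$, uniformly in
$\theta$. For the rest of this section $\nu$, $m_k$ and $U_j$ refer to $S_u$,
while $\eta$ and $x$ remain those of $S$. All estimates are uniform in $u$.
Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:weak}
 m_{k+1}\le C\sqrt\eta\,m_k\qquad(k\le p+1).
\end{equation}
Write $Q_{ab}=Q_x^{ab}$, and $\Lambda_k=m_k^{1/k}+\eta$ for $k\in\{p-2,p\}$.

Let $0\le y\le1+eK$ and $k\in\{p-2,p\}$. Apply \eqref{eq:cavsum} with $n=2$,
$f=Q_y^{k-1}$ and weight $y$. The derivative term and the error are
$O(m_{k-2}/N+m_{k+2})$. By \eqref{eq:weak},
\begin{equation}\label{eq:first}
 \nu\bigl(Q_y^{k-1}Q_{S_uy-y}\bigr)
 =\frac2N\sum_jy_j\,\nu\bigl((Q_y^{12})^{k-1}U_j^{13}U_j^{23}\bigr)
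 +O(\eta\Lambda_k^k).
\end{equation}
Every term of this sum is nonnegative. Indeed, $Q_y^{12}$ is a positive
semidefinite kernel in $(\sigma^1,\sigma^2)$, and so are its powers by the Schur
product theorem.

\begin{lemma}[The weighted overlap controls $R$]\label{lem:transfer}
There is $\theta=\theta(K,p)$ such that $m_k\le2\nu(Q^k)+\eta^k$ for
$k\in\{p-2,p\}$ and all $u\in[0,1]$.
\end{lemma}

\begin{proof}
We have $|(S_u-S)x(t)|_\infty\le C\eta$. Hence \eqref{eq:first} and
Lemma~\ref{lem:pos} give
\[
 \frac{\dd}{\dd t}\nu(Q_{x(t)}^k)
 =k\,\nu\bigl(Q_{x(t)}^{k-1}Q_{Sx(t)-x(t)}\bigr)\ge-C\eta\Lambda_k^k
 \qquad(0\le t\le t_*),
\]
with $C$ independent of $\theta$. Integration yields
$\nu(Q^k)\ge m_k-2^kC\theta(m_k+\eta^k)$. Choose $\theta$ with
$2^pC\theta\le\frac12$.
\end{proof}

Fix this $\theta$, and put
\[
 z=S_ux,\qquad \Lambda=\Lambda_p\le2,\qquad \omega=\eta/\Lambda\le1 .
\]
Then $|z-x|_\infty\le C\eta$ and $N^{-1}\sum_jx_jU_j=Q_z$. Since $|x|_1\le e$,
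every nonnegative quadratic form $\mathcal B$ satisfies
\begin{equation}\label{eq:jensen}
 \mathcal B(Q_z)\le\frac eN\sum_jx_j\,\mathcal B(U_j).
\end{equation}

\subsection{Two consequences of the cavity expansion}

For a symmetric kernel $g(\sigma^1,\sigma^2)$, let $\cK[g]$ be its integral
operator on $L^2$ of the Gibbs measure. Then $\Tr\cK[g]^2=\langle g^2\rangle$. We
have $\cK[Q_y]\succeq0$ for $y\ge0$. Hence, for every real vector $y$,
\begin{equation}\label{eq:opbound}
 \|\cK[Q_y]\|\le|y|_\infty\|\cK[R]\|\le|y|_\infty\langle R^2\rangle^{1/2}.
\end{equation}
Let $\mu=\|\cK[Q]\|$ denote the operator norm of $\cK[Q]$.

\begin{lemma}[Operator norm]\label{lem:op}
$\E\mu^{p+1}\le C\omega\Lambda^{p+1}$.
\end{lemma}

\begin{proof}
Use \eqref{eq:first} with $y=x$ and $k=p$. Its left side is $O(\eta\Lambda^p)$.
By \eqref{eq:jensen}, applied for fixed disorder and fixed $\sigma^3$,
\[
 \nu\bigl(Q_{12}^{p-1}Q_z^{13}Q_z^{23}\bigr)\le C\eta\Lambda^p .
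\]
Replacing $z$ by $x$ costs $O(\eta m_{p+1})=O(\eta\Lambda^p)$.

Let $\psi$ be a top eigenfunction of $\cK[Q]$ with $\langle\psi^2\rangle=1$. As
kernels, $Q\succeq\mu\,\psi\otimes\psi$. The Schur product theorem gives
$Q^{p-1}\succeq\mu^{p-1}\psi^{p-1}\otimes\psi^{p-1}$. Therefore
\[
 \langle Q_{12}^{p-1}Q_{13}Q_{23}\rangle
 =\Tr\bigl(\cK[Q^{p-1}]\,\cK[Q]^2\bigr)
 \ge\mu^{p+1}\langle\psi^p\rangle^2\ge\mu^{p+1}.
\]
Take expectations and use $\eta=\omega\Lambda$.
\end{proof}

\begin{lemma}[Mixed moment]\label{lem:mixed}
$\nu\bigl(Q_{13}^{p/2}Q_{23}^{p/2}\bigr)\le C\omega^{1/(p+1)}\Lambda^p$.
\end{lemma}

\begin{proof}
Put $g=Q^{p/2-1}$ and $f=g_{13}g_{23}$. Then $f$ has degree $p-2$ and
$\partial_jf=0$. Formula \eqref{eq:cavsum} with $n=3$ gives
\begin{equation}\label{eq:second}
 \frac1N\sum_jx_j\,\nu(fU_j^{13}U_j^{23})
 =\frac3N\sum_jx_j\,\nu(fU_j^{14}U_j^{24})
 +O\Bigl(\eta m_{p-1}+m_{p+1}+\frac{m_{p-2}}N\Bigr).
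\end{equation}
By \eqref{eq:weak} the error is
$O(\eta\Lambda^{p-1}+\sqrt\eta\Lambda^p+\eta^3\Lambda^{p-2})
=O(\sqrt\omega\,\Lambda^p)$.

For fixed $\sigma^3$, the Gibbs average of $fU_j^{13}U_j^{23}$ over replicas
$1,2$ is the square of the average of $g_{13}U_j^{13}$ over replica $1$. By
\eqref{eq:jensen}, the left side of \eqref{eq:second} is therefore at least
\[
 e^{-1}\nu(fQ_z^{13}Q_z^{23})
 \ge e^{-1}\nu\bigl(Q_{13}^{p/2}Q_{23}^{p/2}\bigr)-C\eta\Lambda^p .
\]

The sum on the right side of \eqref{eq:second} equals
$3\E\Tr(\mathcal W\cK[g]^2)$, where
\[
 \mathcal W=\frac1N\sum_jx_j\cK[U_j]^2
 \preceq C\langle R^2\rangle^{1/2}\,\frac1N\sum_jx_j\cK[U_j]
 =C\langle R^2\rangle^{1/2}\cK[Q_z].
\]
Here we used $\cK[U_j]\succeq0$ and \eqref{eq:opbound}. The same bound gives
$\|\cK[Q_z]\|\le\mu+C\eta\langle R^2\rangle^{1/2}$. By H\"older's inequality with
exponents $p$, $p$, $p/(p-2)$,
\begin{align*}
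 \E\Tr(\mathcal W\cK[g]^2)
 &\le C\,\E\Bigl[\langle R^2\rangle^{1/2}
 \bigl(\mu+\eta\langle R^2\rangle^{1/2}\bigr)\langle Q^{p-2}\rangle\Bigr]\\
 &\le C\Lambda^{p-1}\bigl((\E\mu^p)^{1/p}+\eta\Lambda\bigr).
\end{align*}
Lemma~\ref{lem:op} and $\eta\le2\omega$ bound this by
$C\omega^{1/(p+1)}\Lambda^p$.
\end{proof}

\subsection{The differential inequality}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
Let $h(u)=\nu(Q_{12}^{p-2})>0$. Along the path $S_u$ we have
$T_{ab}=\frac12N\eta\,Q_{ab}^2$ up to a constant. Thus \eqref{eq:diff} gives
\begin{equation}\label{eq:AC}
 h'(u)=\frac{N\eta}2\,
 \nu\bigl(Q_{12}^{p-2}(Q_{12}^2-4Q_{13}^2+3Q_{34}^2)\bigr).
\end{equation}
Write $Q_{12}^{p-2}Q_{13}^2=Q_{12}^{p-4}(Q_{12}Q_{13})^2$. H\"older's inequality
and Lemma~\ref{lem:mixed} yield
\[
 \nu(Q_{12}^{p-2}Q_{13}^2)
 \le\nu(Q^p)^{1-4/p}\,\nu\bigl(Q_{12}^{p/2}Q_{13}^{p/2}\bigr)^{4/p}
 \le C\omega^{4/(p(p+1))}\Lambda^p .
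\]
On the other hand, Lemma~\ref{lem:transfer} gives
$\nu(Q^p)\ge\frac12\bigl((1-\omega)^p-\omega^p\bigr)\Lambda^p$. The last term in
\eqref{eq:AC} is nonnegative. Hence there is $\omega_0=\omega_0(K,p)>0$ such that
\[
 h'(u)\ge\tfrac18N\eta\Lambda^p\qquad\text{whenever }\omega\le\omega_0 .
\]

Put $\phi=h^{1/(p-2)}/\eta$. Since $h\le C\Lambda^{p-2}$, we have
$\phi\le C/\omega$. So there are $A,c,c'>0$, depending only on $K,p$, such that
$\phi\ge A$ implies
\[
 \phi'=\frac{\phi\,h'}{(p-2)h}\ge c'N\eta\Lambda^2\phi
 \ge cN\eta^3\phi^3\ge c\phi^3 .
\]
If $\phi(0)\ge A$, then $\phi\ge A$ on all of $[0,1]$, and
$(\phi^{-2})'\le-2c$ there. As $\phi(1)^{-2}\ge0$, this forces
$\phi(0)^{-2}\ge2c$. In every case $\phi(0)\le C$. Lemma~\ref{lem:transfer} at
$u=0$ now gives $m_{p-2}\le2h(0)+\eta^{p-2}\le C\eta^{p-2}$.
\end{proof}

\section{The variance near criticality}\label{sec:var}

Constants in this section depend only on $K$, and also on $B$ in the proof of the
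corollary.

\begin{proposition}[Resolvent approximation]\label{prop:res}
If $S$ is $K$-bounded and $\delta=1-r\lambda>0$, then
\[
 \Bigl|\Xi(r)-\sum_k\frac{r\lambda_k^2}{1-r\lambda_k}\Bigr|
 \le C\bigl(\sqrt N\eta^2\delta^{-3/2}+N\eta^4\delta^{-1}\bigr).
\]
\end{proposition}

\begin{proof}
Take replicas $1,2$ in different systems. Let
\[
 M=S(I-rS)^{-1}=S+rS(I-rS)^{-1}S .
\]
The columns of $S$ have Euclidean norm at most $K/\sqrt N$, so
$|M_{ij}|\le C/(N\delta)$. Apply \eqref{eq:cav} to $f=(M\eps)_j$ at site $j$, and
sum over $j$. Since $M(I-rS)=S$, Theorem~\ref{thm:overlap} gives
\[
 \Xi(r)+\Tr S=\nu(\eps^\tp S\eps)
 =\Tr M+\sum_j\nu\bigl((M\eps)_j\Gamma_j\bigr)+O(N\eta^4/\delta).
\]
Lemma~\ref{lem:pos} and Proposition~\ref{prop:edge} give
$\|(M\eps)_j\|_2\le C\delta^{-1}(N\delta)^{-1/2}$. Theorem~\ref{thm:overlap}
gives $\|\Gamma_j\|_2\le C\eta^2$. Apply Cauchy--Schwarz, and note that
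$\Tr M-\Tr S$ is the stated spectral sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
Split \eqref{eq:ou} at $r_0=1/(1+2\eta)$. For $r\le r_0$ we have
$1-r\lambda\ge1-r(1+\eta)\ge c\eta$.

Proposition~\ref{prop:edge} gives $\Xi(r_0)\le C/\eta$.
Theorem~\ref{thm:overlap} gives $\Xi(1)\le K\chi\le C\xi/\eta$. By log-convexity,
$\Xi(r_0^s)\le C\xi^{1-s}/\eta$ for $s\in[0,1]$. Since $\log(1/r_0)\le2\eta$,
\[
 0\le\int_{r_0}^1\Xi(r)\,\dd r\le C\int_0^1\xi^{1-s}\,\dd s
 \le\frac{C\xi}{\log(1+\xi)} .
\]
It remains to prove
\begin{equation}\label{eq:head}
 \int_0^{r_0}\Xi(r)\,\dd r=\cL+O(\sqrt\xi).
\end{equation}
At most $4K^2$ eigenvalues are at least $\frac12$, so $\cL=O(\log N)$. The
integral is also $O(\log N)$, by Proposition~\ref{prop:edge}. This settles the
case $\xi\ge\log^2N$.

If $\xi<\log^2N$, the error in Proposition~\ref{prop:res} integrates to
$O(\sqrt\xi+N\eta^4\log N)=O(\sqrt\xi)$. The spectral sum integrates to
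\[
 \sum_k\bigl(-\log(1-r_0\lambda_k)-r_0\lambda_k\bigr).
\]
A term with $\lambda_k<\frac12$ lies in $[0,\lambda_k^2]$, so these terms
contribute at most $K^2$. For the others,
$1-r_0\lambda_k\asymp(1-\lambda_k)_++\eta$. Replacing $\eta$ by $N^{-1/3}$
changes each logarithm by at most $\frac13\log\xi$. This proves \eqref{eq:head}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Here $\xi=O(1)$, and we may assume that $N$ is large.

(a) The variance formula is Theorem~\ref{thm:var}. Let $\Xi_{tS}$ be the function
$\Xi$ for the profile $tS$. Gaussian integration by parts gives
\[
 4(\log\E Z-\E F)=\int_0^1t^{-1}\Xi_{tS}(1)\,\dd t .
\]
The interval $[0,\frac12]$ contributes $O(1)$ by Proposition~\ref{prop:edge}, and
$[r_0,1]$ contributes $O(1)$ by Theorem~\ref{thm:overlap}. On $[\frac12,r_0]$,
apply Proposition~\ref{prop:res} to $tS$ with $r=1$. The integrand is then
$\sum_kt\lambda_k^2/(1-t\lambda_k)$, with the same error bound as in the proof of
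\eqref{eq:head}. So the integral is $\cL+O(1)$.

(b) Put $D=(1-\lambda)_++N^{-1/3}$. Theorem~\ref{thm:overlap} gives
$\chi\le CN^{1/3}$. If $\lambda<1$, Proposition~\ref{prop:edge} at $r=1$ gives
$\chi\le C/(1-\lambda)$. Hence $\chi\le C/D$.

For the lower bound fix a large constant $A$. If $AD>\frac12$, use $\chi\ge1$.
Otherwise choose $r\le1$ with $1-r\lambda=AD$. Then $r\lambda^2\ge\frac14$ and
$N^{-1/3}\le1/A$. All terms of the spectral sum in Proposition~\ref{prop:res} are
nonnegative, so for large $A$
\[
 K\chi\ge\Xi(r)\ge\frac1{AD}\Bigl(\frac14-CA^{-1/2}\Bigr)\ge\frac1{8AD}.
\]

(c) Under the gap assumption $\cL=\log(1/D)+O(1)$. Combine (a) and (b).

(d) Let $V=\Var F$ and $\Phi(s)=s^{-1}\log\E e^{s(F-\E F)}$. By
Theorem~\ref{thm:chen}, $\Phi$ is convex. Also $\Phi(0)=0$ and $\Phi'(0)=V/2$,
while (a) gives $\Phi(1)\le V/2+C$. Therefore
\[
 \tfrac12s^2V\le\log\E e^{s(F-\E F)}\le s^2(\tfrac12V+C)\qquad(0\le s\le1).
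\]
The standardized variables are tight. Taking $s=t/\sqrt V$ and using uniform
integrability, every subsequential limit has Laplace transform $e^{t^2/2}$ for
all $t>0$. By analytic continuation the limit is $N(0,1)$.
\end{proof}

\section{Comparison with SK at criticality}\label{sec:univ}

We work under the assumptions of Theorem~\ref{thm:univ}, so $\eta=N^{-1/3}$. From
$Sv=v$ we get $|v|_\infty\le K$, and hence $|v|_1\ge1/K$ and $1\le|v|_3\le K$.
Fix $A\ge1$ and $s\in[0,A]$. For large $N$, couple two systems with correlation
$r$ and rescale the overlaps as follows:
\begin{equation}\label{eq:scaling}
 r=1-s\eta|v|_3^2,\qquad X_{ab}=|v|_3\,Q_v^{ab}/\eta .
\end{equation}
By Theorem~\ref{thm:overlap}, every moment of $X_{ab}$ is bounded, and the error
in \eqref{eq:cav} is $O(\eta^{d+3})$.

\begin{lemma}[Noncritical directions]\label{lem:massive}
If $(y,v)=0$, then $\|Q_y^{ab}\|_2\le C|y|_\infty N^{-1/2}$, where
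$C=C(K,\gamma)$.
\end{lemma}

\begin{proof}
Take $ab=12$ and $|y|_\infty=1$. Solve $x-\rho_{12}Sx=y$ in $v^\perp$. Then
$|x|_2\le1/\gamma$, and the equation gives $|x|_\infty\le1+K/\gamma$. Formula
\eqref{eq:cavsum} with $f=Q_y$ yields $\nu(Q_y^2)=O(N^{-1}+\eta^3)$.
\end{proof}

\begin{proposition}\label{prop:univ}
For every monomial $f$ in the variables $X_{ab}$,
$\nu(f)=\nu^{\rm SK}(f)+O(N^{-1/6})$. On the right, \eqref{eq:scaling} is used
with $v=\one$ and the same $s$. The constant depends only on $K,\gamma,A$ and $f$.
\end{proposition}

\begin{proof}
We deform $S$ to the SK profile in two steps. All intermediate profiles satisfy
the assumptions of Theorem~\ref{thm:univ} with $2K^2$ in place of $K$.

\emph{Reduction to rank one.} Let $P=S-vv^\tp/N$ and $S_t=vv^\tp/N+tP$ for
$t\in[0,1]$. The vector $v$ and the correlation $r$ do not change. In
\eqref{eq:diff} we may take $T_{ab}=\frac12\rho\,\eps^\tp P\eps$, where
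$\rho=\rho_{ab}$ and $\eps=\eps^{ab}$. Put $M=P(I-\rho tP)^{-1}$. Then $Mv=0$ and
$M(I-\rho S_t)=P$. As in Proposition~\ref{prop:res}, the gap gives
$|M_{ij}|\le C/N$.

Apply \eqref{eq:cav} to $f\,(M\eps)_j$, with $a,b$ in the role of $1,2$, and sum
over $j$:
\[
 \nu(f\,\eps^\tp P\eps)=\nu(f)\Tr M+\sum_j\nu\bigl((M\eps)_j\partial_jf\bigr)
 +\sum_j\nu\bigl(f(M\eps)_j\Gamma_j\bigr)+O(N\eta^4).
\]
The first sum vanishes, because $\partial_jf$ depends on $j$ only through a factor
$v_j$. By Lemma~\ref{lem:massive}, the second is $O(N\cdot N^{-1/2}\eta^2)$. Thus
\begin{equation}\label{eq:P}
 \nu(f\,\eps^\tp P\eps)=\nu(f)\Tr M+O(N^{-1/6}).
\end{equation}
The main term depends on the pair only through $\rho_{ab}$, so it cancels in
\eqref{eq:diff}. Hence $\frac{\dd}{\dd t}\nu(f)=O(N^{-1/6})$.

\emph{Flattening the eigenvector.} Let $v_t$ be the multiple of $(1-t)v+t\one$
with $v_t\ge0$ and $|v_t|_2=1$, and let $S_t=v_tv_t^\tp/N$. Define $r$ and
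$X_{ab}$ by \eqref{eq:scaling} with $v_t$, and now suppress the index $t$. Both
$v$ and $\dot v$ are uniformly bounded, and $(v,\dot v)=0$. With
$v^2=(v_j^2)_j$, put
\[
 \zeta=\frac{\dd}{\dd t}\log|v|_3=\frac{(\dot v,v^2)}{|v|_3^3},\qquad
 x=\dot v-\zeta v .
\]
Then $(x,v^2)=0$ and $(x,v)=-\zeta$. For every pair, $\rho=\rho_{ab}$ satisfies
$\dot\rho=-2\zeta(1-\rho)$, and $x-\rho Sx=\dot v-\zeta(1-\rho)v$. In
\eqref{eq:diff} we may therefore take
\[
 T_{ab}=\frac{\dd}{\dd t}\Bigl(\frac N2\rho\,(Q_v^{ab})^2\Bigr)
 =NQ_v^{ab}Q^{ab}_{x-\rho Sx}-N(1-\rho)Q_v^{ab}Q_{\dot v}^{ab}.
\]
By Lemma~\ref{lem:massive}, the last term contributes
$O(N\eta^2N^{-1/2})=O(N^{-1/6})$ to $\nu(fT_{ab})$.

For the other term apply \eqref{eq:cavsum} to $fQ_v^{ab}$. Since $U_j=v_jQ_v$, the
quantity $\Gamma_j$ depends on $j$ only through a factor $v_j^2$. Its contribution
vanishes because $(x,v^2)=0$. If $d_{ab}$ is the exponent of $X_{ab}$ in $f$, then
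$\partial_j(fQ_v^{ab})=N^{-1}v_j(1+d_{ab})f$. Hence
\[
 \nu(fT_{ab})=-\zeta(1+d_{ab})\,\nu(f)+O(N^{-1/6}).
\]
It follows that $\nu(f\cD)=-\zeta d\,\nu(f)+O(N^{-1/6})$, where $d$ is the degree
of $f$.

The function $f$ also depends on $t$. Lemma~\ref{lem:massive} gives
$\|\dot X_{ab}-\zeta X_{ab}\|_2=O(N^{-1/6})$, so
$\nu(\dot f)=\zeta d\,\nu(f)+O(N^{-1/6})$. The two main terms cancel, and the
total derivative of $\nu(f)$ is $O(N^{-1/6})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
(a) The vector $\one-|v|_1v$ is bounded and orthogonal to $v$. By
Lemma~\ref{lem:massive}, $\|N^{1/3}R_{ab}-\alpha X_{ab}\|_2=O(N^{-1/6})$. Replace
the factors of $f$ one at a time, using Cauchy--Schwarz, and apply
Proposition~\ref{prop:univ}. The formula for $\chi$ follows from \eqref{eq:Cchi}.

(b) Split \eqref{eq:ou} at $r_A=1-A\eta|v|_3^2$, and take replicas $1,2$ in
different systems. For $r\ge r_A$, formula \eqref{eq:P} with $f=1$ and $t=1$ gives
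$\Xi(r)=N\nu(Q_v^2)+O(1)$. The change of variables \eqref{eq:scaling} and
Proposition~\ref{prop:univ} yield, for fixed $A$,
\[
 \int_{r_A}^1\Xi(r)\,\dd r=\int_0^A\nu(X_{12}^2)\,\dd s+o(1)
 =\int_0^A\nu^{\rm SK}(X_{12}^2)\,\dd s+o(1).
\]
On the remaining interval, Proposition~\ref{prop:res} gives
\[
 \int_0^{r_A}\Xi(r)\,\dd r=-\log\bigl(A\eta|v|_3^2\bigr)-1
 -\sum_{k\ge2}\bigl(\log(1-\lambda_k)+\lambda_k\bigr)+O(A^{-1/2})+o(1).
\]
The constant in $O(A^{-1/2})$ depends only on $K$. We extended the integral of the
terms $k\ge2$ to $r=1$, which is allowed because their sum is at most
$K^2/\gamma$. Subtract the same formulas for the SK model. Then let $N\to\infty$,
and finally $A\to\infty$.

For the last assertion we use two results on the critical SK model. The Gibbs law
of $N^{1/3}R_{12}$ converges in distribution~\cite[Theorem~1.1]{DHo}, and
$\nu^{\rm SK}(\exp(cN^{1/3}|R_{12}|))\le2$ for some
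$c>0$~\cite[Theorem~1.5(a)]{DH}. So, for each $k$, the vector
$(N^{1/3}R_{2i-1,2i})_{i\le k}$ converges under $\nu^{\rm SK}$, with all moments,
to a law determined by its moments. By (a), the same vector divided by $\alpha$
has this limit under $\nu$. These laws are the moment measures of the random Gibbs
law, and their convergence for all $k$ implies its convergence in distribution.
\end{proof}

\section{Conclusions and outlook}

For $K$-bounded profiles with $\lambda\le1+O(N^{-1/3})$, the spectrum of $S$
determines the free-energy variance up to a bounded error. Each eigenvalue in the
critical window contributes $\frac16\log N$, whereas the order of $\chi$ depends
on the top eigenvalue alone. With a spectral gap, the critical relation
$2\Var F\le\log\chi$ of~\cite{T} becomes an equality up to $O(1)$, uniformly in
this whole range of temperatures.

Several questions remain outside these results. For $\lambda-1\gg N^{-1/3}$ we
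prove no lower bound matching Theorem~\ref{thm:overlap}, and we do not claim that
the errors in Theorem~\ref{thm:var} are optimal. Theorem~\ref{thm:univ}(b)
compares two variances and does not assert that
$\Var F^{\rm SK}-\frac16\log N$ converges. Among our main results, only
Theorem~\ref{thm:finite} covers profiles with entries much larger than $1/N$.

\appendix

\section{Incident-edge and cavity identities}\label{app:cavity}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $\circ$ denote the entrywise product. The matrix
$\mathsf C=\E[G^1\circ G^2]$ is positive semidefinite and has unit diagonal. Write
$[x]=(x^\tp\mathsf Cx)^{1/2}$. Let $s_j$ be the $j$th column of $S$, and put
$a_j=[s_j]$. We claim that
\begin{equation}\label{eq:edge}
 \sum_{i\ne j}x_i\mathsf C_{ij}\le r\,[x]\,a_j\qquad\text{for all }x\ge0 .
\end{equation}

Following~\cite{T}, let $\E_{j,u}$ give correlation $u\in[0,r]$ to the edges at
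$j$, and correlation $r$ to all other edges. At $u=0$, reversing the signs of the
edges at $j$ in the first system preserves the joint law and reverses $G^1_{ij}$.
Hence $\E_{j,0}[G^1_{ij}G^2_{ij}]=0$ for $i\ne j$. Also
\[
 \frac{\partial G_{ij}}{\partial J_{kj}}=\widehat G_{ik}:=G_{ik}-G_{ij}G_{kj}.
\]
The matrix $\widehat G$ is the Gibbs covariance of $(\sigma_i\sigma_j)_i$. Its
$j$th row and column vanish, and $0\preceq\widehat G\preceq G$. Differentiating the
Gaussian covariance in $u$ gives
\[
 \sum_{i\ne j}x_i\mathsf C_{ij}=\int_0^rx^\tp M_us_j\,\dd u,\qquad
 M_u=\E_{j,u}[\widehat G^1\circ\widehat G^2].
\]
By the Schur product theorem, $0\preceq M_u\preceq\E_{j,u}[G^1\circ G^2]$. By the
Hermite expansion, the last matrix is entrywise at most $\mathsf C$. Thus
$y^\tp M_uy\le[y]^2$ for all $y\ge0$. Cauchy--Schwarz for the form $M_u$ proves
\eqref{eq:edge}.

Multiply \eqref{eq:edge} by $x_j$ and sum to get
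\begin{equation}\label{eq:edge2}
 [x]^2\le\sum_jx_j^2+r\,[x]\sum_jx_ja_j .
\end{equation}
Take $x=s_i$ and sum over $i$. This gives $\sum_ia_i^2\le\Tr S^2+r\,a^\tp Sa$, and
so
\[
 \sum_ia_i^2\le\frac{\Tr S^2}{1-r\lambda}.
\]
Now \eqref{eq:edge} with $x=s_j$ gives $\Xi(r)\le r\sum_ja_j^2$. Finally,
\eqref{eq:edge2} with $x=\one$ gives
$[\one]^2\le N+\frac12[\one]^2+\frac N2\sum_ja_j^2$, and
$[\one]^2=N^2\nu(R_{12}^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cavity}]
A bar means that site $j$ is omitted from every overlap. Let $\nu_t$ be the
expectation in which the variances of the edges at $j$ are multiplied by
$t\in[0,1]$. Formula \eqref{eq:diff} applies with
$T_{ab}=\rho_{ab}\eps_j^{ab}\bar U_j^{ab}$.

Since $|T_{ab}|\le K$, Gronwall's inequality gives $\nu_t(g)\le C\nu(g)$ for every
nonnegative function $g$ of a bounded number of replicas. Now let $g$ be a product
of $k$ barred overlaps with bounded weights, and let $\pi$ be a product of spins at
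site $j$. Iterating \eqref{eq:diff} and using Lemma~\ref{lem:pos}, the $l$th
derivative of $\nu_t(g\pi)$ is $O(m_{k+l})$.

Under $\nu_0$ the spins at site $j$ are independent uniform signs, independent of
everything else. A term survives at $t=0$ only if each of them occurs an even
number of times. Hence $\nu_0'(g)=0$, and $\nu_0(g\eps_j^{12}\eps_j^e)=0$ for every
pair $e\ne\{1,2\}$. Consequently
\begin{equation}\label{eq:c1}
 \nu(g)=\nu_0(g)+O(m_{k+2}),\qquad
 \nu(g\eps_j^{12}\eps_j^e)=O(m_{k+1}).
\end{equation}
In the same way,
\[
 \nu_0(g\eps_j^{12})=0,\qquad
 \nu_0'(g\eps_j^{12})=\rho_{12}\nu_0(g\bar U_j^{12}),\qquad
 \nu_0''(g\eps_j^{12})=2\nu_0(g\bar\Gamma_j).
\]
To check the last equality, note that only the products $T_{1a}T_{2a}$ survive, in
either order. The first differentiation has coefficient $1$ if $3\le a\le n$, and
$-1$ if $a$ is one of $1',\dots,n'$. The second joins two replicas that are already
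present, so its coefficient is $1$. Taylor's formula and \eqref{eq:c1} give
\begin{equation}\label{eq:c2}
 \nu(g\eps_j^{12})=\rho_{12}\nu(g\bar U_j^{12})+\nu(g\bar\Gamma_j)+O(m_{k+3}).
\end{equation}

Let $f_\ell$ be $f$ without its $\ell$th factor, and expand
\[
 f=\bar f+\frac1N\sum_\ell(y_\ell)_j\,\eps_j^{e_\ell}\bar f_\ell+f_* .
\]
By \eqref{eq:mk}, $\nu(|f_*|)\le C\sum_{k=2}^dN^{-k}m_{d-k}\le Cm_d/N$. Multiply
the expansion by $\eps_j^{12}$. Use \eqref{eq:c2} for $\bar f$, and \eqref{eq:c1}
for the terms with $e_\ell\ne\{1,2\}$. This gives
\[
 \nu(f\eps_j^{12})=\rho_{12}\nu(\bar f\bar U_j^{12})+\nu(\bar f\bar\Gamma_j)
 +\frac1N\sum_{\ell:\,e_\ell=\{1,2\}}(y_\ell)_j\,\nu(\bar f_\ell)
 +O(m_{d+3}+m_d/N).
\]
Removing the bars from a product of $k\ge1$ overlaps changes its expectation by
$O(m_{k-1}/N)$. By \eqref{eq:mk}, the total change is $O(m_d/N)$.
\end{proof}

\section{Second-moment localization}\label{app:loc}

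The argument combines a two-replica computation with a lower-tail estimate for the
partition function, as in the quartic tail bound of~\cite{T}. The next lemma
replaces the binomial estimate used there.

\begin{lemma}\label{lem:ferro}
Let $S$ be $K$-bounded, let $N^{-1/3}\le\tau\le\frac18$, and suppose
$\lambda\le1+\tau$. If $\eps$ is uniform on $\{\pm1\}^N$, then
$\log\E\exp(\frac12\eps^\tp S\eps)\le CN\tau^2$, where $C=C(K)$.
\end{lemma}

\begin{proof}
Let $W$ be the spectral positive part of $S+\tau I$, and let $h\sim N(0,W)$. Since
$\eps^\tp S\eps\le\eps^\tp W\eps-N\tau$,
\[
 \E e^{\eps^\tp S\eps/2}\le e^{-N\tau/2}\,\E\prod_i\cosh h_i .
\]
The difference $s^2/2-\log\cosh s$ is at least $cs^4$ for $|s|\le4$, and at least
$s^2/4$ otherwise. Hence $\log\cosh s\le(1-4\tau)s^2/2+C\tau^2$ for all $s$.
Gaussian integration gives
\[
 2\log\E e^{\eps^\tp S\eps/2}\le-N\tau+CN\tau^2-\sum_k\log(1-u_k),
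\]
where $u_k=(1-4\tau)(\lambda_k+\tau)_+\le1-2\tau$.

At most $8K^2$ of the $u_k$ exceed $\frac12$, and each of these contributes at most
$\log(1/\tau)$. For the others, $-\log(1-u_k)\le u_k+u_k^2$. Since
$(\lambda_k+\tau)_+\le\lambda_k+\tau+\lambda_k^2/\tau$ and $\Tr S\le K$,
\[
 \sum_ku_k\le K+N\tau+K^2/\tau,\qquad \sum_ku_k^2\le2K^2+2N\tau^2 .
\]
The terms $N\tau$ cancel, and $1/\tau\le N\tau^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
By \eqref{eq:mk} we may assume $\tau\le\frac1{16}$. Let $L=Z/\E Z$. Integrate out
the couplings, and apply Lemma~\ref{lem:ferro} to $S'=S+\tau\one\one^\tp/N$ with
$2\tau$ in place of $\tau$. This gives
\[
 \E L^2\le\E\bigl[L^2\langle e^{N\tau R_{12}^2/2}\rangle\bigr]
 \le\E e^{\eps^\tp S'\eps/2}\le e^{CN\tau^2}.
\]
By Theorem~\ref{thm:chen}, $\Phi(s)=s^{-1}\log\E L^s$ is convex. Hence
$0=\Phi(1)\le\frac14\Phi(-2)+\frac34\Phi(2)$, that is,
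$\E L^{-2}\le(\E L^2)^3$. Cauchy--Schwarz now gives
$\nu(e^{N\tau R_{12}^2/4})\le e^{CN\tau^2}$. For a large constant $A$, Markov's
inequality yields
\[
 \nu(R_{12}^2>A\tau)\le e^{-N\tau^2}\le e^{-N^{1/3}}.
\]
Thus $m_{k+2}\le A\tau m_k+e^{-N^{1/3}}$ for even $k$. Since
$\tau m_k\ge N^{-1/3-k/2}$, the right side is at most $C\tau m_k$. The claim
follows from the definition of $m_k$ for odd $k$.
\end{proof}

\end{document}
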